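# Spatial Supply Repositioning Against a Clairvoyant: The Optimal Competitive Ratio with Censored Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a closed network of $n$ locations in which one-way rentals move a fixed fleet, the operator pays for repositioning and lost sales, and only sales are observed. Existing learning guarantees for this model compare with the best base-stock policy, whose cost can exceed the optimum by an unbounded factor. We compare with the optimum itself. We give a deterministic polynomial-time policy whose cost over $T$ periods is within a factor $O(\Gamma(\log n+\log T/\log\log T))$ of a clairvoyant's on every demand sequence, up to a logarithmic additive term. Here $\Gamma$ is the ratio of the largest to the smallest unit cost. No convexity, cost condition, or stochastic assumption is needed. A lower bound for randomized policies matches this factor jointly in $\Gamma$, $n$, and $T\ge n$, and its growth in $T$ is caused by censoring. For i.i.d. demand and symmetric costs satisfying the usual cost condition, we also learn a band policy whose approximation factor is constant when repositioning costs are comparable, and polylogarithmic in general.

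## 1. Introduction

One-way vehicle sharing lets customers end a trip wherever they like, so the fleet drifts away from where it is needed. The operator can pay to move vehicles or accept lost sales. It must choose without seeing how many sales it loses.

Jiang, Sun, and Shen (2025), henceforth JSS, formulate this as a learning problem in a closed inventory network. Under a condition on costs, their SOAR algorithm comes within $O(n^{2.5}\sqrt T)$ of the best *base-stock* policy on every demand sequence. Such a policy restores the same allocation in every period.

Base-stock policies stand in for the optimal policy, which is difficult to compute. JSS justify the substitution in regimes where unavoidable lost sales dominate the cost. Elsewhere it can fail badly, because a base-stock policy pays to undo imbalances that later customers would undo for free. This leaves the underlying question open: **how close to the true optimum can an efficient policy come using censored sales alone?**

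### 1.1. Main Contributions

Write $\Lambda^*=\ln n+\ln T/\ln\ln T$.

1. **Competing with a Clairvoyant.** Our policy PROBE is $O(\Gamma\Lambda^*)$-competitive with the best repositioning plan in hindsight (Theorem 1 and Corollary 1). Demand and routing may be adversarial, and costs may be asymmetric. The policy solves no optimization problem and does not use the cost parameters.

2. **Fundamental Limits.** No randomized policy improves this factor by more than a constant, even if it is allowed an additive loss of order $\sqrt T$ (Theorem 2). The dependence on $T$ already appears with two locations. It disappears on those instances if demand is uncensored, and on all instances if the operator has a slightly larger fleet than the clairvoyant.

3. **Approximating the Optimal Policy.** For i.i.d. demand, a policy learned from censored data is within a factor $O(\min\{\beta,\log n\log 2\beta\})$ of the optimal dynamic policy (Theorem 3). Here $\beta$ is the spread of the repositioning costs alone. This result assumes symmetric costs and the cost condition of JSS.

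Our guarantees are multiplicative. When a base-stock policy is nearly optimal, the additive guarantee of JSS can be sharper.

### 1.2. Related Literature

*Inventory Repositioning.* He et al. (2020) and Benjaafar et al. (2022) study the structure and computation of repositioning policies. Akturk et al. (2022) obtain approximate optimality in large systems. Banerjee et al. (2022) and Elmachtoub and Shi (2026) prove multiplicative guarantees for reward objectives in queueing models with known demand and pricing control. We know of no earlier multiplicative cost guarantee for the present model that covers all demand distributions.

*Decisions with Censored Demand.* Lugosi et al. (2017) find that censoring has little effect on adversarial regret against a fixed decision. Amiri et al. (2026) bound dynamic regret for a single location with changing demand. Paes Leme et al. (2021) track a moving scalar from binary feedback by adapting the search scale. In our problem the hidden quantity is a vector, and the unobserved lost trips themselves move it.

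*Competitive Analysis.* The closest work is online metric allocation (Bansal and Coester 2021), which has ratio $O(\log n)$ on weighted stars when each cost function is revealed before the move. The $k$-taxi problem has free one-way trips, but also reveals each request before it is served (Coester and Koutsoupias 2019, Gupta et al. 2024, Coester et al. 2026).

PROBE borrows marking phases from paging (Fiat et al. 1991), uniform mixing of weights from Herbster and Warmuth (1998), and the propagation of weights through dynamics from Hall and Willett (2013). Its new elements are a rule that separates real shortages from those caused by exploration, and a potential that follows unobserved shortages through the network.

## 2. Model

We use the model of JSS. For a vector $a$, let $a^+$ and $a^-$ be its positive and negative parts, and let $|a|$ be its $\ell_1$ norm. For $F\subseteq[n]$, put $a(F)=\sum_{i\in F}a_i$, and let $a_F$ be $a$ with the entries outside $F$ set to zero. The letter $C$ denotes an absolute constant that may change between occurrences.

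*Inventory Network.* There are $n\ge2$ locations and a divisible fleet of size one. Period $t$ has a demand vector $d_t\ge0$ and a row-stochastic matrix $P_t$. The entry $P_{t,ij}$ is the fraction of rentals from $i$ that end at $j$.

*Inventory Update.* Starting from inventory $x_t$, the operator repositions to $y_t\ge0$ with $|y_t|=1$. Sales and the next inventory are

$$w_t=\min(y_t,d_t),\qquad x_{t+1}=y_t-w_t+P_t^\top w_t.$$

After choosing $y_t$, the operator observes $w_t$ and $P_t$, but not $d_t$.

*Cost Structure.* Let $M(u)$ be the minimum cost of a flow with net change $u$, given unit costs $c_{ij}>0$ for $i\ne j$ and $c_{ii}=0$. A lost trip from $i$ to $j$ costs $l_{ij}>0$. With $\ell_{t,i}=\sum_jP_{t,ij}l_{ij}$, the total cost is

$$\mathrm{Cost}_T=\sum_{t=1}^T\Big[M(y_t-x_t)+\sum_i\ell_{t,i}(d_{t,i}-w_{t,i})\Big].$$

Let $\bar c$ and $\underline c$ be the largest and smallest of the numbers $c_{ij}$ $(i\ne j)$ and $l_{ij}$. Put $\Gamma=\bar c/\underline c$. Then $\underline c\,|u^+|\le M(u)\le\bar c\,|u^+|$.

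The *cost condition* of JSS is $\sum_jP_{t,ij}c_{ji}\le\ell_{t,i}$ for all $t,i$. We assume it only in Section 5.3.

## 3. Benchmark Policy and Performance Metric

A *clairvoyant plan* knows the entire sequence $(d_t,P_t)$, chooses its initial inventory, and follows the same dynamics. Let $\mathrm{OPT}_T(\zeta)$ be the least cost of such a plan with a fleet of size $1-\zeta$. Write $\mathrm{OPT}_T=\mathrm{OPT}_T(0)$.

Under any stochastic model, $\mathbb E\,\mathrm{OPT}_T$ is at most the expected cost of the optimal dynamic policy. A guarantee against the clairvoyant therefore also holds against that policy. A guarantee against base-stock policies need not.

**Proposition 1 (Base-Stock Gap).** *Let $n=2$, let all unit costs equal one, and let every trip end at the other location.*

*(i) If demand alternates between $(1/2,0)$ and $(0,1/2)$, then $\mathrm{OPT}_T=0$, while every base-stock policy costs at least $(T-1)/2$.*

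*(ii) Let $N$ be a positive integer. If demand is i.i.d. uniform on $\{(1/N,0),(0,1/N)\}$, every base-stock policy has at least $N+1$ times the optimal long-run cost.*

*Proof.* Under a base-stock policy, each unit of demand is either lost, or served and then moved back. In (i), a plan starting at $(1/2,1/2)$ pays nothing. In (ii), move once to a multiple of $1/N$ and never reposition again. The inventory at location 1 has uniform stationary distribution on $\{0,1/N,\dots,1\}$, so a fraction $1/(N+1)$ of demand is lost. ∎

Both examples satisfy the cost condition.

## 4. Online Repositioning with a Tight Competitive Guarantee

### 4.1. Learning Challenges and Algorithm Design

There are three difficulties.

- A stockout does not reveal the size of the shortage.
- Shortages move. If the clairvoyant serves a trip that we miss, we become short at its destination. We cannot tell how much of the shortage moved and how much stayed.
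- Stock used for testing must come from other locations. This creates new shortages, which could trigger ever larger tests.

PROBE works in phases. The *donors* $U$ are the locations that have not stocked out in the current phase. They provide equal *loans*, recorded in a vector $s$. The loans finance a *probe* $p=Q\pi$, where $Q$ is its size and $\pi$ is a probability vector.

At a stockout, the local probe stock is permanently committed and the local loan is written off. The *balance* $V=|s|-Q$ is thus the committed stock minus the written-off loans. A *record* $B$ tracks the largest balance in the phase.

> **Algorithm 1: PROBE**
>
> **Input:** $K\ge2$ and $\epsilon\in(0,1]$.
>
> Set $y=x_1$ and call Reset$(\epsilon)$. In each period $t$:
>
> - Reposition to $y_t=y$, observe $(w_t,P_t)$, and set $y=x_{t+1}$.
> - Call Update$(\{i:w_{t,i}=y_{t,i}\},P_t)$.
> - While $y$ has a negative entry, call Update$(\{i:y_i<0\},I)$.
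>
> **Reset$(b)$:** Start a phase with $U=[n]$, $B=b$, $Q=2b$, $\pi=\mathbf 1/n$, and $s=2b\mathbf 1/n$.
>
> **Update$(F,P)$:** Primes denote the new values of the variables.
>
> 1. Set $U'=U\setminus F$ and $B'=\max\{B,(s-p)(F^c)\}$. Let $\theta$ be the fraction of $U$ that lies in $F$, with $\theta=0$ if $U=\emptyset$.
> 2. If $U'\ne\emptyset$, take the new loan $\nu=K(B'-B)+2\theta B$. Otherwise take $\nu=0$. Obtain $s'$ from $s_{F^c}$ by spreading $\nu$ evenly over $U'$. Set $Q'=Q-p(F)+\nu$.
> 3. With $f=(p+s)_F$, set
> $$\tilde p=p+s_F+2P^\top f+|f|\mathbf 1/n,\qquad \pi'=\tilde p/|\tilde p|,\qquad p'=Q'\pi'.$$
> 4. Add $(p'-s')-(p-s)_{F^c}$ to $y$.
> 5. If $Q'\le B'/2$ or $B'\ge2$, replace $y$ by $y^+/|y^+|$ and call Reset$(\max\{\epsilon,\min\{B'/2,1\}\})$.

*Core Ideas of Algorithm 1.* Step 3 keeps weight where a shortage may have stayed and places twice that weight where it may have gone. Step 2 applies the large multiplier $K$ only to new records, which the policy's own borrowing cannot produce. The inner loop is internal bookkeeping that restores feasibility before any vehicle moves.

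Throughout this section, let

$$\Lambda=\ln n+K+\frac{\ln(1/\epsilon)}{\ln K}.$$

The next three lemmas are proved in Appendix A.

### 4.2. Controlling the Cost of Exploration

**Lemma 1 (Probe Budget).** *Consider the updates in any initial segment of a phase, and let $B^*$ be the last value of $B'$. Then*

$$\sum(\nu+|f|)\le C(K+\ln n)B^*,\qquad \sum\frac{|f|}{Q}\le C\Lambda.$$

*The policy is feasible and uses $O(n^2\Lambda)$ arithmetic operations per period. Its total repositioned volume is at most the sum of $\nu+4|f|$ over all updates.*

### 4.3. Accounting for Unobserved Lost Sales

Fix a clairvoyant plan $(x_t^*,y_t^*,w_t^*)$ with fleet $1-\zeta$. Put

$$q_t=(w_t^*-w_t)^+,\qquad g_t=(w_t-w_t^*)^+.$$

These are the sales made only by the plan and only by PROBE, respectively. The plan's *effort* in period $t$ is $|(y_t^*-x_t^*)^+|+|g_t|$. Since $g_t\le d_t-w_t^*$, its total effort is at most its cost divided by $\underline c$.

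We regard a period's rentals as part of its first update, and assign the period to the phase containing that update. Let $y^*$ denote the plan's current inventory. For each phase, let $b$ be the argument of its Reset, let $\gamma=|(y-y^*)^+|$ at that moment, and let $\omega$ be the plan's effort in the phase. Define

$$\mu=\max\{b,\gamma+\omega\},\qquad \eta=y^*-y+p-s.$$

The vector $\eta$ is our shortage relative to the plan, leaving out the probe and the loans.

**Lemma 2 (Coupling).** *Throughout a phase, $B\le\mu$ and $|\eta^+|\le\mu+Q$. Summing over the phases that contain an update,*

$$\sum\mu\le2+4\sum\omega+2(\epsilon-\zeta)^+T.$$

**Lemma 3 (Hidden Losses).** *In every phase,*

$$\sum_t|q_t|\le C\mu\ln n+25\sum_{\text{updates}}\Big(1+\frac\mu Q\Big)|f|.$$

### 4.4. The Competitive Guarantee

**Theorem 1.** *For every sequence $(d_t,P_t)$ and every $\zeta\in[0,1)$, PROBE satisfies*

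$$\mathrm{Cost}_T\le C\Lambda\Big[\Gamma\,\mathrm{OPT}_T(\zeta)+\bar c\,\big(1+(\epsilon-\zeta)^+T\big)\Big].$$

*Proof.* By Lemmas 1–3, the repositioned volume and $\sum_t|q_t|$ together total at most $C\Lambda\sum\mu$. Each such unit costs at most $\bar c$. Every other sale that PROBE loses is also lost by the plan. Taking an optimal plan gives

$$\mathrm{Cost}_T\le\mathrm{OPT}_T(\zeta)+C\bar c\Lambda\sum\mu.$$

Apply Lemma 2 and $\sum\omega\le\mathrm{OPT}_T(\zeta)/\underline c$. ∎

The bound holds on every path, so demand may depend on the policy's actions.

**Corollary 1.** *Take $\epsilon\le1/16$ and $K=\max\{2,\sqrt{\ln(1/\epsilon)}\}$.*

*(i) With $\epsilon=1/T$,*

$$\mathrm{Cost}_T\le C\Big(\ln n+\frac{\ln T}{\ln\ln T}\Big)\big(\Gamma\,\mathrm{OPT}_T+\bar c\big).$$

*(ii) With fixed $\epsilon$, simultaneously for all $T$,*

$$\mathrm{Cost}_T\le C\Big(\ln n+\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}\Big)\big(\Gamma\,\mathrm{OPT}_T(\epsilon)+\bar c\big).$$

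## 5. Discussion and Extension

### 5.1. Lower Bound

**Theorem 2.** *There are absolute constants $a>0$ and $T_0$ with the following property. Let $n\ge2$ and $T\ge\max\{n,T_0\}$. Let $c_{ij}=1$ for $i\ne j$, and let all $l_{ij}=\Gamma\ge1$. For every randomized policy there is a fixed demand sequence, with $P_t=I$, on which*

$$\mathbb E\,\mathrm{Cost}_T\ge a\Gamma\big(\Lambda^*\,\mathrm{OPT}_T+T^{3/4}\big).$$

The proof is in Appendix B. Together with Corollary 1, it shows that the optimal competitive ratio over networks with cost spread $\Gamma$ is

$$\Theta\Big(\Gamma\Big(\log n+\frac{\log T}{\log\log T}\Big)\Big).$$

This holds for any additive allowance between $C\bar c\Lambda^*$ and $a\bar cT^{3/4}$. The hard instances satisfy the cost condition, so that condition does not improve the worst-case ratio.

### 5.2. The Price of Censoring

Suppose $P_t=I$, as in Theorem 2, but $d_t$ is revealed after each period. Bansal and Coester (2021, Theorem 1) give an $O(\log n)$-competitive allocation algorithm on uniform metrics for separable, convex, nonincreasing service costs.

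Give their algorithm the costs $(d_{t,i}-y_i)^+$ after period $t$, and stock its allocation in period $t+1$. The delay increases the lost volume by at most the volume moved. The resulting ratio is $O(\Gamma\log n)$, with an additive term independent of $T$. The horizon term in Theorem 2 is therefore due to censoring.

### 5.3. Extension to I.I.D. Demand

Under i.i.d. demand, the natural benchmark is the optimal nonanticipating policy that knows the distribution. Let $T\lambda_T$ be its expected cost. Against this benchmark, the factor need not depend on the horizon or on the lost-sales costs. Put $\beta=\max c_{ij}/\min_{i\ne j}c_{ij}$.

**Theorem 3.** *Suppose $(d_t,P_t)$ are i.i.d. with $\mathbb E|d_t|<\infty$, repositioning costs are symmetric, and the cost condition holds. There is a polynomial-time policy, using only censored observations, such that for $T\ge2$,*

$$\mathbb E\,\mathrm{Cost}_T\le C\min\{\beta,\ \ln n\,\ln2\beta\}\,T\lambda_T+\bar c\,\mathrm{poly}(n,\ln2\beta)\,T^{2/3}\sqrt{\ln T}.$$

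Dependence across locations, and between demand and routing, is arbitrary. For bounded $\beta$, this is a constant-factor approximation on networks of any size.

The policy keeps a floor at each location and lets imbalances fluctuate within bands. It combines classical two-threshold control (Eppen and Fama 1969) with buffers at each level of a spatial hierarchy, as in Kanoria (2022). Appendix C gives the construction and proof.

## 6. Conclusion

Censored sales suffice to compete with the best repositioning plan in hindsight, and we have determined the worst-case ratio up to a constant. We have not optimized the constants or tested the policies numerically. Two questions remain: whether Theorem 3 holds with an absolute constant on every metric, and what happens when a vehicle can be rented several times between reviews.

# Supplemental Materials

## Appendix A. Analysis of PROBE

Primed quantities are taken after Step 4 and before Step 5. Write $D=|s|$. The update gives

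$$D'=D-s(F)+\nu,\qquad Q'=Q-p(F)+\nu,\qquad V'=(s-p)(F^c).\tag{A.1}$$

Thus Step 4 preserves $\sum_iy_i=1$, and $V'\le B'$. Since $|y^+|\ge1$, the normalization in Step 5 satisfies

$$\big(y^+/|y^+|-z\big)^+\le(y-z)^+\quad\text{for every }z\ge0.\tag{A.2}$$

### A.1. Proof of Lemma 1

*Invariants.* Before every update, $\epsilon\le B<2$ and $Q>B/2$. The vector $s$ is constant on $U$ and zero elsewhere, so $s(F)=\theta D$.

If $U'=\emptyset$, then $V'\le0$ and $B'=B$. Otherwise

$$D'=(1-\theta)D+2\theta B+K(B'-B).$$

By induction, whenever there are donors,

$$2B\le D\le KB,\qquad Q\ge D-B\ge D/2\ge B.\tag{A.3}$$

We also have

$$|\tilde p|=p(F^c)+4|f|\le Q+4|f|,\qquad \pi_i\ge\frac1{4n}.\tag{A.4}$$

The last inequality follows by induction from $\tilde p_i\ge Q/(4n)+|f|/n$.

*First sum.* The donor set only shrinks, so $\sum\theta\le\sum_{j\le n}1/j\le1+\ln n$. Hence

$$\sum\nu\le(K+2+2\ln n)B^*.$$

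Both $D$ and $Q$ start at $2b\le2B^*$ and stay nonnegative. By (A.1), each of $\sum p(F)$ and $\sum s(F)$ is at most $(K+4+2\ln n)B^*$. This proves the first bound.

*Second sum.* By (A.3), $\sum s(F)/Q\le2(1+\ln n)$. It remains to bound $\sum p(F)/Q$.

Updates with $U'=\emptyset$ have $Q>B/2=B^*/2$, so they contribute at most $2(K+4+2\ln n)$. An update with $B'\ge2$ ends the phase and contributes at most one. The remaining updates form an initial segment, to which we now restrict attention.

Put $A=Q+B$. Then $D\le A\le2Q$. With $v=p(F)-(B'-B)$,

$$A'=A-v+\nu,\qquad D'=(1-\theta)D+\nu.$$

Since $A'\ge D'>\nu$,

$$\frac{A'}{D'}\le\frac{A'-\nu}{D'-\nu}\le\frac AD\cdot\frac{e^{-v/A}}{1-\theta}.$$

The ratio $A/D$ starts at $3/2$ and stays at least one. Also $\prod(1-\theta)\ge1/n$. Therefore

$$\sum v/A\le\ln(3n/2).$$

Next, (A.1) gives $0\le B'-B\le D$. An update multiplies the loan per donor by at least

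$$1+K\frac{B'-B}{D}\ge(1+K)^{(B'-B)/D}.$$

That loan starts at no less than $2\epsilon/n$ and stays below $2K$ by (A.3). Consequently

$$\sum\frac{B'-B}{D}\le\frac{\ln(Kn/\epsilon)}{\ln(1+K)}.$$

The second bound follows from $p(F)/Q\le2v/A+2(B'-B)/D$.

*Feasibility and running time.* By (A.4), an update with $F\ne\emptyset$ has $|f|/Q\ge1/(4n)$. A phase therefore has $O(n\Lambda)$ such updates. The end of a phase makes $y$ nonnegative, so the inner loop stops within $O(n\Lambda)$ updates. Each takes $O(n)$ operations, and the first update of a period takes $O(n^2)$.

*Repositioned volume.* Since $s'\ge s_{F^c}$, the vector added in Step 4 is at most $p'-p_{F^c}$. The vector $p'$ is a multiple of $\tilde p$, and $\tilde p\ge p_{F^c}$. The positive part of the added vector therefore has norm at most

$$\max\{Q',|\tilde p|\}-p(F^c)=\max\{\nu,4|f|\}.$$

By (A.2) with $z=x_{t+1}$, a final normalization cannot increase the volume actually repositioned. ∎

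### A.2. Proof of Lemma 2

For a period's first update, let $q=q_t$ and $g=g_t$, and let $y,y^*,\eta$ denote values just before the rentals. For an inner-loop update, let $q=g=0$. In both cases the dynamics and Step 4 give

$$\eta'=\bar\eta-q+P^\top q-P^\top g,\qquad \bar\eta:=y^*-y+g+(p-s)_{F^c}.\tag{A.5}$$

Moreover,

$$q_i=0\quad(i\notin F),\qquad \bar\eta_i\ge q_i\quad(i\in F).\tag{A.6}$$

Indeed, in a first update, a location outside $F$ serves all its demand, and a location in $F$ has $\bar\eta_i-q_i=y_i^*-w_i^*\ge0$. In an inner-loop update, $y_i<0\le y_i^*$ on $F$.

It follows that

$$\eta_i'\ge-(P^\top g)_i\quad(i\in F),\qquad \eta_i'\ge\eta_i-(P^\top g)_i\quad(i\notin F).$$

When the plan repositions, the total decrease in the entries of $\eta$ equals the volume it moves. Initially $|\eta^-|=\gamma$, and every location outside $U$ has belonged to some $F$. Hence, throughout the phase,

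$$|\eta^-|\le\gamma+\omega\le\mu,\qquad \sum_{i\notin U}\eta_i^-\le\omega.\tag{A.7}$$

Now $\sum_i\eta_i=-\zeta-V$. Thus $V\le|\eta^-|\le\mu$, which gives $B\le\mu$. Also

$$|\eta^+|=|\eta^-|-\zeta-V\le\mu+Q.$$

Index the phases by $k$. We claim that

$$\gamma_{k+1}\le\mu_k/2+\omega_k.$$

If phase $k$ ends with $B'\ge2$, then $\gamma_{k+1}\le1\le\mu_k/2$. Otherwise it ends with $Q'\le B'/2$, and (A.3) forces $U'=\emptyset$. At that point $y-y^*=p'-\eta'$. The claim follows from (A.7), (A.2), and $Q'\le\mu_k/2$.

We also have $b_{k+1}\le\max\{\epsilon,\mu_k/2\}$ and $\gamma_{k+1}\ge\zeta$. Therefore

$$\mu_{k+1}\le\mu_k/2+\omega_k+\omega_{k+1}+(\epsilon-\zeta)^+.$$

Finally, $\mu_1\le1+\omega_1$. Each phase starts with feasible inventory, so its first update is the first update of a period. There are thus at most $T$ phases to count. Summing the recursion proves the lemma. ∎

### A.3. Proof of Lemma 3

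For $h\ge0$ and $r>0$, let $\phi(h,r)=h\ln(1+h/r)$, and set $\phi(0,0)=0$. This function increases in $h$ and decreases in $r$. It is the perspective of the convex function $x\ln(1+x)$, so it is homogeneous and jointly subadditive. We also use

$$\phi(h,r/\rho)\le\phi(h,r)+h\ln\rho\qquad(\rho\ge1),\tag{A.8}$$

$$\phi(h-q,r)+\phi(q,2r)\le\phi(h,r)-(q-r)/4\qquad(0\le q\le h).\tag{A.9}$$

The first is immediate. For the second, note that $\phi(h,r)\ge\phi(h-q,r)+\phi(q,r)$ and

$$\phi(q,r)-\phi(q,2r)=q\ln\frac{2r+2q}{2r+q}.$$

This is nonnegative, and it is at least $q\ln(4/3)\ge q/4$ when $q\ge r$.

For vectors, write $\phi(h,r)=\sum_i\phi(h_i,r_i)$. Our potential is

$$\Phi=\phi\big(\eta^+,(\mu+Q)\pi\big)=\phi(\eta^+,\kappa p),\qquad \kappa=1+\mu/Q.$$

The first expression also applies if $Q'=0$ at the end of a phase.

By (A.4), on the range $0\le h_i\le2\mu+Q$ the derivative in $h_i$ is at most $\Lambda_0=1+\ln(1+8n)$. Lemma 2 keeps both $\eta^+$ and $\eta^++g$ in this range. Hence $\Phi\le\Lambda_0\gamma$ initially, and the plan's repositioning raises $\Phi$ by at most $\Lambda_0$ per unit moved. We analyze an update in three steps.

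*Writing off loans.* Put $\bar h=\bar\eta^+$ and $\bar p=p+s_F$. Since $\bar h\le\eta^++g+s_F$, subadditivity gives

$$\phi(\bar h,\kappa\bar p)\le\phi(\eta^++g,\kappa p)+\phi(s_F,\kappa s_F)\le\Phi+\Lambda_0|g|+s(F).$$

*Following the missed trips.* Let $h'=(\eta')^+$. By (A.5), (A.6), and Step 3,

$$h'\le(\bar h-q)+P^\top q,\qquad \tilde p\ge\bar p+2P^\top f.$$

Here $\bar h-q\ge0$, and $f_i=\bar p_i$ on $F$. Subadditivity, homogeneity, and $\sum_jP_{ij}=1$ give the first inequality below, and (A.9) gives the second:

$$\begin{aligned}\phi(h',\kappa\tilde p)&\le\phi(\bar h-q,\kappa\bar p)+\sum_{i\in F}\phi(q_i,2\kappa f_i)\\&\le\phi(\bar h,\kappa\bar p)-\big(|q|-\kappa|f|\big)/4.\end{aligned}$$

*Rescaling.* The new reference vector is $\kappa\tilde p/\rho$, where $\rho=\kappa|\tilde p|/(\mu+Q')$. If $\rho\le1$, rescaling does not raise the potential. Otherwise (A.8) and Lemma 2 bound the increase by

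$$|h'|\ln\rho\le(\mu+Q')(\rho-1)=\kappa|\tilde p|-\mu-Q'\le5\kappa|f|.$$

The last step uses (A.4), $\kappa Q=\mu+Q$, and $Q'\ge Q-|f|$.

Combining the three steps,

$$|q|\le4(\Phi-\Phi')+4\Lambda_0|g|+25\kappa|f|.$$

Sum over the phase. Since $\Phi\ge0$, the potential and effort terms total at most $4\Lambda_0(\gamma+\omega)\le4\Lambda_0\mu$. ∎

## Appendix B. Proof of Theorem 2

We give two distributions on demand sequences. Each consists of independent rounds, followed by zero demand in any leftover periods.

### B.1. Uncertainty About Location

This is the classical paging construction. Let $k=\lfloor\log_2\min\{n,T^{1/4}\}\rfloor=\Omega(\ln n)$. Label $N=2^k$ locations by binary strings of length $k$, and use $R=\lfloor T/k\rfloor$ rounds of length $k$.

In each round, draw a uniform string $j$. In period $r$ of the round, put demand $1/(N-1)$ at each labeled location whose prefix of length $r$ differs from that of $j$.

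Given the past, every labeled location has demand with probability at least $1/2$. The expected lost volume in a period is therefore at least

$$\frac12\sum_{i\text{ labeled}}\Big(\frac1{N-1}-y_i\Big)^+\ge\frac1{2(N-1)}.$$

The clairvoyant stocks $1/(N-1)$ at each labeled location except $j$, so $\mathrm{OPT}_T\le R/(N-1)$. Since $kR\ge T/2$,

$$\mathbb E\,\mathrm{Cost}_T\ge\Gamma\max\Big\{\frac k2\,\mathbb E\,\mathrm{OPT}_T,\ \frac{T^{3/4}}4\Big\}.\tag{B.1}$$

### B.2. Uncertainty About Scale

Let $L$ be the largest even integer with $L^{2L}\le T^{1/4}$. For large $T_0$, we have $L\ge4$ and $L=\Theta(\ln T/\ln\ln T)$. Use $R=\lfloor T/L\rfloor$ rounds of length $L$, and put

$$J_k=\tfrac12L^{2(k-L)},\qquad k=1,\dots,L.$$

In each round, draw $J=J_k$ with probability proportional to $1/J_k$. Then $J_k\Pr(J=J_k)=\mathbb EJ/L$ for every $k$. Independently draw $\tau$ uniformly from $[L]$.

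Only locations 1 and 2 receive demand. Their demand is $(1/2+J,0)$ before period $\tau$, is $(1/2+J,1/2-J)$ in period $\tau$, and is zero afterwards. The clairvoyant serves everything, and $\mathbb E\,\mathrm{OPT}_T\le2R\,\mathbb EJ$.

Condition on earlier rounds and on the policy's randomness. Let $1/2+a_r$ be its stock at location 1 in period $r$, along the history in which location 1 has always sold out in this round and nothing else has been sold. Let $r_k$ be the first $r$ with $a_r>J_k/2$, or $L+1$ if there is none.

The sequence $r_k$ is nondecreasing. When $J=J_k$, the policy follows this history through its decision in period $\min\{r_k,\tau\}$. In each of the following cases, its expected lost volume given $J=J_k$ is at least $LJ_k/8$.

- *It searches slowly: $r_k>L/2$.* It loses at least $J_k/2$ in each period $r\le\min\{L/2,\tau\}$. Also $\Pr(\tau\ge r)\ge1/2$ for $r\le L/2$.
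- *It skips a scale: $k<L$ and $r_k=r_{k+1}\le L/2$.* Then $a_{r_k}>L^2J_k/2$. With probability $1/L$ we have $\tau=r_k$, and location 2 loses at least $(L^2/2-1)J_k\ge L^2J_k/8$.

Every other index $k<L$ satisfies $r_k\le L/2$ and $r_k<r_{k+1}$. There are at most $L/2$ such indices. The two cases therefore cover at least $L/2-1\ge L/4$ indices, and the expected lost volume per round is at least $L\,\mathbb EJ/32$.

Since $RL\ge T/2$ and $\mathbb EJ\ge T^{-1/4}/2$,

$$\mathbb E\,\mathrm{Cost}_T\ge\Gamma\max\Big\{\frac L{64}\,\mathbb E\,\mathrm{OPT}_T,\ \frac{T^{3/4}}{128}\Big\}.\tag{B.2}$$

Choose whichever of (B.1) and (B.2) has the larger coefficient of $\mathbb E\,\mathrm{OPT}_T$, and replace the maximum by the average. The inequality of Theorem 2 then holds in expectation over demand, and hence for some fixed sequence. ∎

## Appendix C. Proof of Theorem 3

### C.1. Zones and Reference Flows

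Replacing $c$ by shortest-path distances preserves $M$ and the cost condition, and does not increase $\beta$. So assume that $c$ is a metric.

We use a random chain of partitions $\mathcal Z_0,\dots,\mathcal Z_H$, running from singletons to $\{[n]\}$, each refining the next. Zones at level $k$ have diameter at most $\delta_k\le C\bar c$. For some $\alpha\ge1$ and all $i,j$, we require

$$\mathbb E\sum_{k<H}\delta_{k+1}\mathbf 1\{\mathcal Z_k\text{ separates }i,j\}\le\alpha c_{ij}.$$

The trivial chain has $H=1$ and $\alpha=\beta$. Fakcharoenphol et al. (2004) give a chain that can be sampled in polynomial time, with $H=O(\ln2\beta)$ and $\alpha=O(\ln n)$. Use the one with smaller $\alpha H$.

Sums over zones $Z$ below range over levels $0,\dots,H-1$, counting different levels separately. For $Z$ at level $k$, write $\delta_Z=\delta_{k+1}$, and let $Z^+$ be its parent. Decomposing into elementary flows gives, for every fixed zero-sum $u$,

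$$\mathbb E\sum_Z\delta_Z|u(Z)|\le2\alpha M(u).\tag{C.1}$$

Let $\mathcal L(y)=\sum_i\mathcal L_i(y_i)$, where $\mathcal L_i(y_i)=\mathbb E[\ell_{1,i}(d_{1,i}-y_i)^+]$. Fix a reference allocation $S^0$, and put

$$z_t=(P_t^\top-I)\min(S^0,d_t),\qquad \bar z=\mathbb Ez_1.$$

A policy that stocks $y_t$ has net inflow $z_t+v_t$, where

$$v_t=(P_t^\top-I)a_t,\qquad |a_{t,i}|\le(d_{t,i}-y_{t,i})^++(d_{t,i}-S_i^0)^+.\tag{C.2}$$

Symmetry and the cost condition give $M(v_t)\le\sum_i\ell_{t,i}|a_{t,i}|$.

Finally, let $\psi(z,a)=z^2/(a+|z|)$, with $\psi(0,0)=0$. For a vector $b\ge0$, define

$$G_0=\mathbb E\sum_Z\delta_Z|\bar z(Z)|,\qquad G(b)=\mathbb E\sum_Z\delta_Z\,\psi\big(z_1(Z),b(Z)/H\big).$$

### C.2. Cost of a Band Policy

Choose floors $S\ge0$ and buffers $b\ge0$ with $|S|+|b|=1$. Independently sample a chain, and choose a depot $o(Z)\in Z$ for each zone. Keep a counter $\chi_Z\in[0,b(Z)/H]$, and stock

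$$y=S+\sum_Z\Big[\chi_Z\mathbf e_{o(Z)}+\big(b(Z)/H-\chi_Z\big)\mathbf e_{o(Z^+)}\Big].$$

This allocation is feasible and satisfies $y\ge S$. After each period, add each zone's net inflow to its counter, and clip the counter to its interval.

For zero-sum $u$, telescoping over levels gives

$$\sum_Zu(Z)\big(\mathbf e_{o(Z)}-\mathbf e_{o(Z^+)}\big)=u.$$

Only clipping therefore requires repositioning, at cost at most $\delta_Z$ per unit.

For a band of width $a>0$, let $W$ have derivative $2\chi/a-1$ truncated to $[-1,1]$. Clipping reduces $W$ by exactly the amount clipped. Moreover,

$$W(\chi+z)-W(\chi)-W'(\chi)z\le\min\{z^2/a,2|z|\}\le3\psi(z,a).$$

Given the chain, $z_t$ is independent of the current counter. Up to a telescoping term, the expected amount clipped in period $t$ is thus at most

$$|\bar z(Z)|+3\mathbb E\psi(z_1(Z),a)+\mathbb E|v_t(Z)|.$$

The same bound is immediate when $a=0$.

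In (C.2), replace $y_t$ by its lower bound $S$. The resulting bound on $|a_{t,i}|$ does not depend on the chain, so (C.1) applies to each origin separately. The policy's expected cost per period is consequently at most

$$3\big[\alpha\mathcal L(S)+G(b)\big]+G_0+2\alpha\mathcal L(S^0),\tag{C.3}$$

apart from a total of $C\bar c$ for initialization and telescoping.

### C.3. Comparison with the Optimal Policy

Let $y_t$ now denote the optimal policy's inventory, and set $y_{T+1}=x_{T+1}$. Write $\langle\cdot\rangle$ for expectation averaged over $t\le T$. Define

$$\bar y=\langle y_t\rangle,\qquad S=\langle\min(y_t,\bar y)\rangle,\qquad b=\bar y-S.$$

Then $(S,b)$ is feasible and $\langle|y_{t,i}-\bar y_i|\rangle=2b_i$. Jensen's inequality, applied twice in each coordinate, gives

$$\mathcal L(S)\le\langle\mathcal L(y_t)\rangle+\mathcal L(\bar y)\le2\lambda_T.\tag{C.4}$$

Fix a zone. Put $Y_t=y_t(Z)-\bar y(Z)$ and $\xi_t=v_t+y_{t+1}-x_{t+1}$, so that

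$$Y_{t+1}=Y_t+z_t(Z)+\xi_t(Z).$$

Let $m_Z=\langle|\xi_t(Z)|\rangle+1/T$. Telescoping gives $|\bar z(Z)|\le m_Z$.

For $a>b(Z)$, let $W$ have derivative $Y/(8a)$ truncated to $[-1,1]$. Convexity and direct integration give

$$W(Y+z)-W(Y)-W'(Y)z\ge\tfrac1{16}\psi(z,a)\,\mathbf 1\{|Y|\le4a\}.$$

By Markov's inequality, $\langle\mathbf 1\{|Y_t|\le4a\}\rangle\ge1/2$. The flow $z_t$ is independent of $Y_t$, and $W$ is 1-Lipschitz. Telescoping therefore gives

$$\tfrac1{32}\mathbb E\psi(z_1(Z),a)\le|\bar z(Z)|+m_Z\le2m_Z.$$

Let $a\downarrow b(Z)$, and use $\psi(z,a/H)\le H\psi(z,a)$. By (C.2), $\langle M(\xi_t)\rangle\le\lambda_T+\mathcal L(S^0)$. Together with (C.1), this yields

$$G_0+G(b)\le65H\Big[2\alpha\big(\lambda_T+\mathcal L(S^0)\big)+CnH\bar c/T\Big].\tag{C.5}$$

If $S^0$ minimizes $\mathcal L$, then $\mathcal L(S^0)\le\lambda_T$. By (C.3)–(C.5), minimizing $\alpha\mathcal L(S)+G(b)$ then gives a band policy with per-period cost at most $C\alpha H\lambda_T+CnH^2\bar c/T$. The minimization is a convex program. Errors of size $e$ in the two minimizations add at most $C\alpha He$.

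### C.4. Learning the Bands

Let $m=\lceil T^{2/3}\rceil$. The policy proceeds as follows, stopping if the horizon ends.

1. For each $i$, place the whole fleet at $i$ for $m$ periods. This reveals $\ell_{t,i}\min(d_{t,i},a)$ for every $a\in[0,1]$. Its mean is $\mathcal L_i(0)-\mathcal L_i(a)$, so these samples estimate $\mathcal L$ up to an irrelevant constant.
2. Let $S^0$ minimize that estimate. Stock $S^0$ for $m$ periods to observe samples of $z_t$. Pair them with independent chains to estimate $G$.
3. Minimize the empirical version of $\alpha\mathcal L(S)+G(b)$. Run the resulting band policy with a fresh chain.

Both convex programs can be solved to accuracy $\bar c/T$ in polynomial time. The sampled functions have bounds and Lipschitz constants at most $\bar c\,\mathrm{poly}(n,H)$. Hoeffding's inequality on a grid of mesh $1/T$, applied conditionally on $S^0$ for $G$, bounds their expected uniform errors by

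$$\bar c\,\mathrm{poly}(n,H)\sqrt{\ln T/m}.$$

Each of the at most $(n+1)m$ exploration periods has expected cost at most $\lambda_T+2\bar c$, because $\mathcal L$ varies by at most $\bar c$ over feasible allocations. Adding these costs to the bound in Section C.3 proves the theorem. ∎
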